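# ON THE LEAST-NORM NEWTON METHOD AT SINGULAR SOLUTIONS OF TAME EQUATIONS IN BANACH SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when Newton's iteration with steps of least norm in a real Banach space $X$ converges locally at every solution, singular or not, of every system of $m\le\dim X$ tame $C^1$ equations depending on finitely many linear functionals. Analytic and semialgebraic equations are examples. This happens exactly when $m=1$ and $X$ is a Hilbert space or a plane with a smooth norm. In every reflexive non-Hilbert space of dimension at least three, some polynomial equation has an open cone of divergent starting points with vertex at a solution. In Euclidean space our convergence theorem holds for tame Lipschitz functions, and for finitely many of them taken in any order. With an angle test on the steps, it extends to systems and to analytic Fredholm equations in Hilbert space.

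## INTRODUCTION

The least-norm Newton iteration

$$x_{k+1}=x_k+s_k,\qquad s_k\in\operatorname{argmin}\{\|s\|:F(x_k)+F'(x_k)s=0\},\tag{1}$$

goes back to Altman [2]. It is designed for an equation

$$F(x)=0\tag{2}$$

in a Banach space $X$ whose derivative need not be injective. Argyros [3] studied its convergence for a Hölder continuous derivative, motivated in part by the computation of branch and limit points. His theorem requires $F'(x)$ to be onto throughout a ball, which fails at a branch point. We ask when (1) converges with no hypothesis on the rank of the derivative.

The earlier results on (1) known to us restrict the singularity. They assume surjectivity [2, 3, 19] or constant rank [22], or they confine the starting point to a cone or starlike domain [9, 20]. At irregular singularities the iteration can be chaotic [10]. For one equation in Euclidean space, (1) is Polyak's subgradient method, which converges for convex functions [18] and, locally, for sharp weakly convex functions [7]. For operator equations, a usual substitute for regularity is the tangential cone condition [11]. The Łojasiewicz theory of descent methods [1] allows arbitrary analytic singularities, but (1) need not decrease the residual.

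Theorem 1 answers the question for tame equations. Unlike the regular theory, the answer depends on the isometric geometry of $X$. Theorem 2 treats nonsmooth equations and Fredholm equations in the Hilbert case.

Two earlier ideas are close to our proof. Lai and Song [15] use Lipschitz stratifications to study subgradient sequences with prescribed decreasing step sizes; see also [6]. Kirchheim, Kopecká and Müller [13] bound the squared displacement of a product of projections onto linear subspaces by the sum of the squared steps. Claim 4 below contains a nonlinear inequality of that kind.

**Definition 1.** Fix a polynomially bounded o-minimal structure on the real field [8]. A map on an open subset of $\mathbb R^n$ is *tame* if it is definable on some ball about each point.

The reader may take the structure generated by restricted analytic functions and real powers. Then analytic maps, semialgebraic maps and $|t|^{1+p}$ are tame. We use cell decomposition, definable choice, triangulation and uniform finiteness freely. We also use that continuous definable maps on compact sets are Hölder [8]. In particular, a tame $C^1$ map has a locally Hölder derivative.

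We need three known results. The first concerns Mostowski's Lipschitz stratifications.

**Lemma 1** ([16, Theorem 2.6], [17, Proposition 1.5]). *Let $S\subset\mathbb R^N$ be compact and definable, with $0\in S$, and let finitely many definable subsets be given. There are closed definable sets $\{0\}\subset S^0\subset\dots\subset S^d=S$ and a constant $C$ with the following properties.*

*Each $S^j\setminus S^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold. Its components are called strata, and each given subset is a union of strata. Call a vector field stratified if its value at each $x$ lies in the tangent space $T_x$ of the stratum through $x$. If $j\geq1$ and $S^{j-1}\subset W\subset S^j$, every $K$-Lipschitz stratified field on $W$ extends to a $CK$-Lipschitz stratified field on $S$.*

**Lemma 2.** (a) [5] *For a definable Lipschitz function $f$ on an open set, there is a finite partition into definable $C^1$ manifolds $M$ such that $f|_M$ is $C^1$ and every Clarke subgradient at $x\in M$ restricts to $D(f|_M)(x)$ on $T_xM$.*

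(b) [14] *There is $K=K(N)$ such that every definable subset of $\mathbb R^N$ is a finite union of sets within which any two points $x,y$ are joined by an arc of length at most $K|x-y|$.*

**Lemma 3.** *Let $h$ be a norm on $\mathbb R^3$.*

(a) (Kakutani [12]) *If every plane through $0$ is the range of a projection of norm one, then $h$ is Euclidean.*

(b) (Alexandrov, Mignot; see [21]) *Call $p\ne0$ good if $\partial h(p)=\{v\}$ and $|v'-v|=O(|p'-p|)$ for $v'\in\partial h(p')$ as $p'\to p$. Almost every point is good. For every $p$, the set $\partial h(p)$ is the convex hull of the limits of gradients at good points tending to $p$.*

## MAIN RESULTS

**Definition 2.** Iteration (1) is *locally convergent* at a solution $\bar x$ if the following holds for each neighborhood $U$ of $\bar x$. From every $x_0$ close enough to $\bar x$, the steps always exist, and every resulting sequence stays in $U$ and converges to a solution.

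Let $\mathcal T(X,m)$ consist of the maps $F=\varphi\circ A$, where $A:X\to\mathbb R^n$ is a continuous linear surjection, $n$ is arbitrary, and $\varphi$ is a tame $C^1$ map into $\mathbb R^m$. When $\dim X<\infty$, these are all the tame $C^1$ maps.

**Theorem 1.** *Let $X$ be a real Banach space and $m$ an integer with $1\le m\le\dim X$. The following are equivalent:*

(i) *iteration (1) is locally convergent at every zero of every $F\in\mathcal T(X,m)$;*

(ii) *this holds whenever $\varphi$ is a polynomial map;*

(iii) *$m=1$, and either the norm of $X$ comes from an inner product, or $\dim X=2$ and the norm is differentiable off the origin.*

*Moreover, suppose $X$ is reflexive, $\dim X\ge3$, and the norm does not come from an inner product. Then there are a continuous linear surjection $A:X\to\mathbb R^3$, a positive definite homogeneous polynomial $\varphi$, and a nonempty open cone in $X$ from which every sequence (1) for $\varphi\circ A$ tends to infinity geometrically.*

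From now on $|\cdot|$ denotes a Hilbert norm.

**Definition 3.** Let $F$ map an open subset of a Hilbert space $H$ into a Hilbert space $Y$. Let $J=F'(x)$ or, for a Lipschitz map in finite dimensions, let $J$ be any matrix whose rows are Clarke subgradients at $x$ of the corresponding components of $F$. If $F(x)\neq0$, an *admissible step* is a vector

$$s=-\frac{\langle\mu,F(x)\rangle}{|J^*\mu|^2}\,J^*\mu,\tag{3}$$

where $\mu\ne0$ passes the angle test

$$|\mu|\,|F(x)|\le\omega(|F(x)|)\,\langle\mu,F(x)\rangle,\qquad \omega(t)=\sqrt{\log(e+1/t)}.\tag{4}$$

If $F(x)=0$, the admissible step is $0$.

The choice $\mu=F(x)$ always passes the test. If $J$ is onto, the choice $\mu=(JJ^*)^{-1}F(x)$ turns (3) into the step (1). For $Y=\mathbb R$ the two steps coincide, so the test is no restriction.

**Theorem 2.** *Let $H,Y$ be real Hilbert spaces. Let $F_1,\dots,F_q$ map a neighborhood of $\bar x\in H$ into $Y$ and vanish at $\bar x$. Assume one of the following:*

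(a) *$H$ and $Y$ are finite-dimensional, and the $F_i$ are tame and Lipschitz;*

(b) *$q=1$, $F_1$ is analytic, and $F_1'(\bar x)$ is a Fredholm operator.*

*For every $\varepsilon\in(0,1)$ there is $r_0>0$ with the following property. Let $|x_0-\bar x|<r_0$ and $x_{k+1}=x_k+\lambda_ks_k$, where the indices $i_k$ and the numbers $\lambda_k\in[0,2-\varepsilon]$ are arbitrary, and $s_k$ is any admissible step for $F_{i_k}$ at $x_k$. Then no denominator in (3) vanishes,*

$$|x_N-\bar x|^2+\sum_{k<N}\lambda_k(2-\lambda_k)|s_k|^2\le(1+\varepsilon)|x_0-\bar x|^2\quad\text{for all }N,\tag{5}$$

*and $x_k$ converges to a point $x^*$. We have $F_i(x^*)=0$ whenever $\sum_{k:\,i_k=i}\lambda_k=\infty$.*

Apart from the factor $1+\varepsilon$, (5) is the Fejér inequality familiar from convex problems.

**Proof of Theorem 2.** Take $\bar x=0$. Constants denoted by $C$, or implied by $O$, depend only on the fixed data. Put

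$$\ell(t)=\log(1/t),\qquad L(u)=\ell(|u|)\,u,\qquad L(0)=0.$$

Since $t\log t$ is bounded on bounded intervals,

$$L(u)=\ell(\rho)u+O(\rho)\qquad\text{when } |u|\le C\rho.\tag{6}$$

The plan is to replace the radial field of the convex theory by a field $\xi$ along which the derivative of $F$ is approximately $L(F)$. The logarithm will dominate the errors caused by the singularity.

We work in a Hilbert space containing $H$. We construct bounded sets $S^0\subset\dots\subset S^d=S$, where $S^0$ is finite and contains $0$, the sets $S^j$ with $j<d$ are compact, and $S$ contains a neighborhood of $0$ in $H$. Write $\delta_j(x)=\operatorname{dist}(x,S^{j-1})$. To each $x\in S$ we attach a vector $\xi(x)$ and a seminorm $[\cdot]_x$, both zero at $x=0$, with the following properties.

- **(P1)** $[w]_y\le[w]_x+C|y-x||w|$.
- **(P2)** $|\langle\xi(y)-\xi(x)-L(y-x),w\rangle|\le C([w]_y+|y-x||w|)$.
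- **(P3)** If $j<d$ and $b$ is a point of $S^j$ nearest to $a$, then $[a-b]_b=0$.
- **(P4)** For $j\geq1$, the set $S^j\setminus S^{j-1}$ is a finite union of sets $E$ such that $\delta_j(x)|y-x|\le C[y-x]_x$ for $x,y\in E$.
- **(P5)** For $x\in H$ near $0$, each $F=F_i$, each $J$ in Definition 3 and each $\mu\in Y$,
$$[J^*\mu]_x+|\langle\xi(x),J^*\mu\rangle-\langle L(F(x)),\mu\rangle|\le C|F(x)||\mu|.$$

We call such data a *frame*. Continuity of $\xi$ is not required. Taking $y=0$ in (P2) gives

$$\xi(x)=L(x)+O(|x|).\tag{7}$$

**Claim 1.** *Let $h_1,\dots,h_r$ be vector-valued definable $C^1$ maps on a bounded definable $C^1$ manifold $E$. There is $C$ such that at each $x\in E$ some $v\in T_xE$ satisfies*

$$|Dh_i(x)v-L(h_i(x))|\le C|h_i(x)|\qquad\text{for all }i.$$

By (6) we may pass to scalar components. After partitioning into cells and discarding functions that vanish on a cell, we may assume that no $h_i$ vanishes. Put $g=(\log|h_i|)_i$. Let $\Pi(x)$ be the orthogonal projection of $\mathbb R^r$ onto $(Dg(x)T_xE)^\perp$. The entries $Dh_i/h_i$ are definable, so $\Pi$ is definable. There is $v$ with $Dg(x)v=-g(x)+\Pi(x)g(x)$. Hence it suffices to show that $\Pi g$ is bounded.

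Triangulate the compact closure of the graph of $\Pi$, compatibly with the graph. Consider a closed simplex $\Delta$ whose relative interior is mapped into the graph, and regard $\Pi$, $h_i$ and $g$ as functions on that interior. Then $\Pi$ extends continuously to $\Delta$, so it is Hölder with some exponent $\gamma>0$.

Let $b$ be the barycenter. For an interior point $z$, put $z_t=(1-t)z+tb$. The maximum of the functions $|h_i|^{\pm1}$ on the compact set $(1-t)\Delta+tb$ is a finite, monotone, definable function of $t\in(0,1]$. Polynomial boundedness therefore gives $|g(z_t)|\le C(1+\ell(t))$, uniformly in $z$.

Each entry of $\Pi(z_t)$ has a uniformly bounded number of intervals of monotonicity. Its variation on $[2^{-k-1},2^{-k}]$ is thus $O(2^{-k\gamma})$. Since $\Pi\,Dg=0$, we have $(\Pi g)'=\Pi'g$ along the path, except at finitely many $t$. Consequently

$$|(\Pi g)(z)-(\Pi g)(b)|\le C\sum_{k\ge0}(1+k)2^{-k\gamma}.$$

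There are finitely many simplices, and the claim follows.

**Claim 2.** *A frame exists in case (a).*

Let $B$ be a small closed ball about $0$. Let $S\subset H\times Y$ be the union of $B\times\{0\}$ and the graphs of the $F_i|_B$. Apply Lemma 1, compatibly with these sets and with the parts of each graph lying over the manifolds given by Lemma 2(a) for its components. Define

$$[w]_x=\sup\{\langle\eta(x),w\rangle:\ \eta\text{ is a 1-Lipschitz stratified field on }S\}.$$

Stratified fields vanish on $S^0$, so this is a finite seminorm. It satisfies (P1). It vanishes on $T_x^\perp$, which gives (P3).

Let $P_x$ be the orthogonal projection onto $T_x$, where $x\in S^j\setminus S^{j-1}$. A field equal to zero on $S^{j-1}$, and to a tangent vector of length $\delta_j(x)$ at $x$, is 1-Lipschitz. Extending it gives

$$\delta_j(x)|P_xw|\le C[w]_x.\tag{8}$$

Partition $S^j\setminus S^{j-1}$ into finitely many definable sets on which $P_x$ varies by at most $1/(2K)$, with $K$ from Lemma 2(b). Subdivide these sets by that lemma. Integration along its arcs gives $|(I-P_x)(y-x)|\le|y-x|/2$ on each piece, so

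$$|P_x(y-x)|\ge|y-x|/2.\tag{9}$$

This proves (P4).

To define $\xi$, put $p_d(x)=x$ and choose definably a point $p_{i-1}(x)\in S^{i-1}$ nearest to $p_i(x)$. Set $u_i=p_i-p_{i-1}$. Partition $S$ into $C^1$ cells $Q$ on which each $p_i$ is $C^1$ and takes values in one stratum. We assert that for $x\in Q$ and $v\in T_xQ$,

$$|Du_i(x)v|\le|u_i(x)|\ \text{ for all }i\quad\Longrightarrow\quad|\langle v,w\rangle|\le C[w]_x\ \text{ for all }w.\tag{10}$$

Indeed, put $v_i=Dp_i(x)v\in T_{p_i}$, so that $v_0=0$. Suppose a $C$-Lipschitz stratified field $\eta$ on $S^{i-1}$ takes the value $v_{i-1}$ at $p_{i-1}$. If $u_i=0$, then $p_i=p_{i-1}$ and $v_i=v_{i-1}$. Otherwise $p_i\notin S^{i-1}$, and for $z\in S^{i-1}$,

$$|v_i-\eta(z)|\le|u_i|+C|p_{i-1}-z|\le(1+2C)|p_i-z|.$$

In both cases Lemma 1 extends $\eta$ with the value $v_i$ at $p_i$ and a bounded Lipschitz constant. At $i=d$ this gives (10).

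For $x\in Q$, let $\xi(x)$ be a vector given by Claim 1 for $u_1,\dots,u_d$. Note that $\xi(x)\in T_x$. For two cells $Q,Q'$, apply Claim 1 on $Q\times Q'$ to the maps $u_i(x)$, $u_i(y)$ and $y-x$. We obtain a tangent vector $(v,v')$ with

$$v'-v=L(y-x)+O(|y-x|).$$

Up to a constant factor, $v-\xi(x)$ and $v'-\xi(y)$ satisfy the hypothesis of (10). Together with (P1), this proves (P2).

Finally, identify $x\in B$ with $(x,0)$, and put $y=(x,F(x))$ and $w=(J^*\mu,-\mu)$. By Lemma 2(a), $w\perp T_y$. Thus $[w]_y=0$ and $\langle\xi(y),w\rangle=0$. Also $(0,\mu)\perp T_x$. Now (P1) and (P2), with $y-x=(0,F(x))$, give (P5).

**Claim 3.** *A frame exists in case (b).*

Let $K=\ker F'(0)$ and $N=(\operatorname{ran}F'(0))^\perp$. The Lyapunov–Schmidt reduction gives an analytic map $\psi(a)=a+\chi(a)$ near a closed ball $B\subset K$ such that

$$\chi(a)\in K^\perp,\qquad\chi(0)=0,\qquad\|\chi'\|\le\tfrac12,\qquad\varphi(a):=F(\psi(a))\in N.$$

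Apply Claim 2 to $\varphi$, in the structure of restricted analytic functions. This gives a frame on a set $Z=Z^d\subset K\times N$. Put $\Psi(a,t)=(\psi(a),t)$, let $S^j=\Psi(Z^j)$ for $j\le d$, and let

$$S=S^{d+1}=\{\Psi(z)+b:\ z\in Z,\ b\in K^\perp,\ |b|\le1\}\subset H\times N.$$

The point $x=\Psi(z)+b$ determines $z$ and $b$ as Lipschitz functions of $x$. Define

$$[w]_x=[\Psi'(z)^*w]_z+|b||w|,\qquad\xi(x)=\Psi'(z)\xi(z)+L(b).$$

Property (P1) holds because $\Psi'$ is Lipschitz and $[\cdot]_z\le C|\cdot|$. Property (P3) is the first-order condition for a nearest point, taken along the stratum of $z$. The vector $\Psi'(z)^*(\Psi(z')-\Psi(z))$ differs from $z'-z$ by at most $|z'-z|/4$. Hence (8) and (9) give (P4) for $j\le d$. For $j=d+1$, use $\delta_{d+1}(x)\le|b|$.

For (P2), let $x'=\Psi(z')+b'$ and $\rho=|x'-x|>0$. Applying (6) at the scale $R=|b'|+C\rho$, and using $\rho\log(R/\rho)\le R$, we get

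$$L(b')-L(b)=\ell(\rho)(b'-b)+O(|b'|+\rho).$$

Also $\Psi'(z')L(z'-z)=\ell(\rho)(\Psi(z')-\Psi(z))+O(\rho)$. These two estimates, the boundedness of $\xi$ on $Z$, and (P2) on $Z$ for the vector $\Psi'(z')^*w$ give (P2) on $S$.

For small $x=\psi(a)+b\in H$, we have

$$F(x)=\varphi(a)+F'(x)b+O(|b|^2),\qquad F'(x)\psi'(a)=\varphi'(a)+O(|b|).$$

Projecting the first identity onto $\operatorname{ran}F'(0)$ gives $|b|\le C|F(x)|$, and then $|\varphi(a)|\le C|F(x)|$. Property (P5) for $\varphi$ now yields $[F'(x)^*\mu]_x\le C|F(x)||\mu|$ and

$$\langle\xi(x),F'(x)^*\mu\rangle=\langle L(\varphi(a))+F'(x)L(b),\mu\rangle+O(|F(x)||\mu|).$$

By (6), with $\rho=|F(x)|$, this is (P5) for $F$.

The field $\xi$ need not be a gradient. The next claim is a substitute for that property. Put

$$c(x,y)=[y-x]_x+|y-x|^2,\qquad\alpha(x,y)=\langle\xi(x)+\tfrac12L(y-x),\,y-x\rangle.$$

**Claim 4.** *There is $C_0$ such that every finite chain $y_0,\dots,y_n$ in $S$ satisfies*

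$$c(y_0,y_n)+\Big|\alpha(y_0,y_n)-\sum_{k<n}\alpha(y_k,y_{k+1})\Big|\le C_0\sum_{k<n}c(y_k,y_{k+1}).\tag{11}$$

Call a family of chains *controlled* if (11) holds on it with one constant. The following cutting rule is immediate. If chains are cut into consecutive pieces from a controlled family, and the chains of cut points (including the endpoints) are controlled, then the original chains are controlled.

*Short chains.* Consider a chain $x,y,z$, and put $u=y-x$, $w=z-y$ and $\rho=|u|+|w|$. By (P1), $c(x,z)\le C(c(x,y)+c(y,z))$. By (6) and (P2),

$$\alpha(x,y)+\alpha(y,z)-\alpha(x,z)=\langle\xi(y)-\xi(x)-\ell(\rho)u,w\rangle+O(\rho^2)=O([w]_y+\rho^2).$$

So chains with two edges are controlled. By the cutting rule, adding an edge at either end preserves control.

*Unions.* Suppose that the chains in $E$ and the chains in $E'$ are controlled. Cut a chain in $E\cup E'$ at its vertices in $E$. The interior vertices of each piece lie in $E'$, and the interior cut points lie in $E$. Hence the chains in $E\cup E'$ are controlled.

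In particular, the chains in the finite set $S^0$ are controlled. By induction on $j$, it remains to treat one set $E$ from (P4), assuming control in $S^{j-1}$.

*Local chains.* Let a chain in $E$ start at $a$ and stay within $\delta/2$ of $a$, where $\delta=\delta_j(a)$. For any two of its points, (P4) gives $\delta|y-x|\le Cc(x,y)$. Thus (P1) gives

$$c(y_0,y_n)\le\sum_k\big([y_{k+1}-y_k]_a+\delta|y_{k+1}-y_k|\big)\le C\sum_kc(y_k,y_{k+1}).$$

Put $V(y)=\langle\xi(a),y-a\rangle+\frac12\ell(\delta)|y-a|^2$. By (P2) and (6),

$$\alpha(x,y)=V(y)-V(x)+O(c(x,y))$$

for any two points of the chain. Summation shows that local chains are controlled.

*Chains with long edges.* Suppose $a_0,\dots,a_n\in E$, $n\geq1$, and $|a_{k+1}-a_k|\ge\delta_j(a_k)/2$ for all $k<n$. Write $c_k=c(a_k,a_{k+1})$. Then $\delta_j(a_k)^2+\delta_j(a_{k+1})^2\le Cc_k$. Choose $b_k\in S^{j-1}$ nearest to $a_k$. By (P3), (P1) and the estimate for short chains, the quantities

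$$c(b_k,a_k),\qquad c(a_k,b_k),\qquad\alpha(a_k,b_k)+\alpha(b_k,a_k)$$

are all $O(\delta_j(a_k)^2)$. The chain $b_k,a_k,a_{k+1},b_{k+1}$ therefore gives $c(b_k,b_{k+1})\le Cc_k$ and

$$\alpha(a_k,a_{k+1})=\alpha(b_k,b_{k+1})+\alpha(b_{k+1},a_{k+1})-\alpha(b_k,a_k)+O(c_k).$$

Thus the sum of $\alpha$ along our chain differs by $O(\sum c_k)$ from its sum along $a_0,b_0,\dots,b_n,a_n$. The latter chain is controlled, and its sum of $c$ is $O(\sum c_k)$. So chains with long edges are controlled.

Finally, cut an arbitrary chain in $E$ each time it first leaves the ball of radius $\delta_j(a)/2$ about the preceding cut point $a$. Each piece is a local chain followed by at most one edge. The chain of cut points has long edges, except possibly the last. The cutting rule proves the claim.

*Convergence.* Consider an admissible step $s$ at a small $x$ where $F=F_i(x)\ne0$. Put $\kappa=|\mu||F|/\langle\mu,F\rangle$. By (4), $1\le\kappa=o(\ell(|F|))$, uniformly as $x\to0$. Property (P5) shows that $\langle\xi(x),J^*\mu\rangle>0$, so $J^*\mu\ne0$. From (P5) and (3),

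$$[s]_x\le C\kappa|s|^2,\qquad\langle\xi(x),s\rangle=-\big(\ell(|F|)+O(\kappa)\big)|s|^2,\qquad|s|\ge\frac{|F|}{C\kappa}.\tag{12}$$

Since $|F|\le C|x|$, the middle estimate and (7) give $|s|\le3|x|$ for small $x$. The last estimate gives $\ell(|s|)\le\ell(|F|)+C\kappa$. Hence, uniformly for $\lambda\in[0,2-\varepsilon]$,

$$\alpha(x,x+\lambda s)+C_0c(x,x+\lambda s)\le-\big(\tfrac12-o(1)\big)\lambda(2-\lambda)\ell(|F|)|s|^2.\tag{13}$$

We may assume $r=|x_0|>0$. Suppose $|x_k|\le2r$ for $k<N$. Then $|x_N|\le14r$, so $x_N\in S$. Apply (11) to the chain $0,x_0,\dots,x_N$, and use $\alpha(0,x)=\frac12|x|^2\ell(|x|)$ and $c(0,x)=|x|^2$. Omitting zero steps, we obtain

$$|x_N|^2\ell(|x_N|)+(1-o(1))\sum_{k<N}\lambda_k(2-\lambda_k)\ell(|F_{i_k}(x_k)|)|s_k|^2\le r^2(\ell(r)+2C_0).\tag{14}$$

Here $o(1)\to0$ as $r\to0$, independently of $N$ and of all choices. Every logarithm on the left is at least $\ell(r)-C$. Division by $\ell(r)$ gives (5) for small $r$. In particular $|x_N|\le2r$, and the induction continues.

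By (12) and (14), $\sum_kc(x_k,x_{k+1})<\infty$. By (11),

$$|x_N-x_M|^2\le C_0\sum_{M\le k<N}c(x_k,x_{k+1}),$$

so the sequence converges to some $x^*$. If $F_i(x^*)\ne0$, then (12) bounds $|s_k|$ away from zero for all large $k$ with $i_k=i$. By (5), the corresponding $\lambda_k$ are summable. ∎

**Proof of Theorem 1.** Clearly (i) implies (ii). If $X$ is a Hilbert space and $m=1$, all steps lie in the finite-dimensional space $(\ker A)^\perp$. Then (i) follows from Theorem 2(a).

For the remaining cases, consider a norm on $\mathbb R^n$ with dual norm $h$. For $p\ne0$, the set $\partial h(p)$ consists of the unit vectors $v$ with $\langle p,v\rangle=h(p)$. For a scalar function $f$ with $f(x)\ne0$ and $\nabla f(x)\neq 0$, the steps (1) are

$$s=-v/h(g),\qquad v\in\partial h(g),\qquad g=\nabla f(x)/f(x).\tag{15}$$

**Claim 5.** *Statement (i) holds when $m=1$ and $X$ is a smooth plane.*

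Near a zero where $\nabla f\ne0$, we have $|s|\le C|f(x)|$ and $|f(x+s)|\le|f(x)|/2$. Local convergence follows. So suppose $f(0)=0$ and $\nabla f(0)=0$. Then $|\nabla f(x)|\le C|x|^\gamma$ for some $\gamma>0$. We prove the following trapping property.

(T) *Every small $z_0\ne0$ lies on the boundary of a compact set $K$, with $B(0,r/C)\subset K\subset B(0,Cr)$ and $r=|z_0|$, such that every step from a point of $K\setminus f^{-1}(0)$ ends in the interior of $K$.*

*Slopes.* Suppose $\det(p,q)>0$, $v\in\partial h(p)$ and $w\in\partial h(q)$. Smoothness of the norm gives $|\langle p,w\rangle|<h(p)$. Therefore

$$\det(p,q)\det(v,w)=h(p)h(q)-\langle p,w\rangle\langle q,v\rangle>0.\tag{16}$$

Let $R$ be rotation through $\pi/2$, and let $e_\theta=(\cos\theta,\sin\theta)$. For small $|\beta-\theta|$, put

$$\Sigma(\theta,\beta)=\left\{\frac{\langle\tau,e_\theta\rangle}{\langle\tau,Re_\theta\rangle}:\ \tau\in\partial h(Re_\beta)\right\}.$$

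These are the values of $u'(\theta)$ for which the curve $e^{u(\theta)}e_\theta$ has tangent direction in $\partial h(Re_\beta)$. They form uniformly bounded compact intervals, and $\Sigma$ has closed graph. The interval is a point except for countably many $\beta$. By (16), it is strictly decreasing in $\beta$. Moreover $\Sigma(\theta,\theta)=-\frac{d}{d\theta}\log h(Re_\theta)$ almost everywhere, so

$$\int_0^{2\pi}\Sigma(\theta,\theta)\,d\theta=0.\tag{17}$$

*Directions.* Take the frame of Claim 2 for $f$. For small $z\in\mathbb R^2$, let $\Gamma(z)$ consist of the vectors $v\in\mathbb R^2$ such that $|v-L(z)|\le C_1|z|$ and

$$|\langle v-L(z-x),\nabla f(x)\rangle-L(f(x))|\le C_1\big(|f(x)|+|z-x||\nabla f(x)|\big)$$

for all $x$ in a fixed small ball. For large $C_1$, properties (P1), (P2) and (P5) show that $\xi(z)\in\Gamma(z)$. Thus $\Gamma$ has nonempty compact convex values and closed graph. The arguments of its vectors differ from $\arg z$ by $O(1/\ell(|z|))$.

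Let $|x|\le Cr$ and $f(x)\ne0$. By (P5) and (7), $g\ne0$ and $1/|g|\le|s|\le C/|g|\le C|x|$. For $z=x+ts$ with $0\le t\le1$, and for $v\in\Gamma(z)$, we get

$$\langle v,g\rangle=\ell(|f(x)|)-t\ell(|s|)+O(1)\ge\ell(|\nabla f(x)|)-C\ge\gamma\ell(r)-C>0.\tag{18}$$

The set $S^1$ has finitely many tangent rays at $0$. Fix two disjoint closed arcs of directions that avoid them. For small $z$ in either corresponding sector, (8) gives $|z||w|\le C[w]_z$ for $w\in\mathbb R^2$. Suppose that such a point $z$, with $r/C\le|z|\le Cr$, lies on the step from $x$. Then (P1) and (P5) give $|z||g|\le C$. By (7) and (18), $\langle z,g\rangle\ge\gamma/2$. Hence there is a small $\eta>0$, independent of $r$, such that in these sectors

$$\langle e_\beta,g\rangle>0\qquad\text{for }|\beta-\arg z|\le\eta.\tag{19}$$

*A closed curve.* Let $I$ be one of the two arcs that does not contain $\arg z_0$. On the complementary arc, solve

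$$u'(\theta)\in\bigcup\{\Sigma(\theta,\arg v):v\in\Gamma(e^{u(\theta)}e_\theta)\},\qquad u(\arg z_0)=\log r.$$

The right side is bounded and upper semicontinuous, and its values are compact intervals. So a Lipschitz solution exists [4, Chapter 2], and $u=\log r+O(1)$.

Put $\sigma(a)=\int_I\Sigma(\theta,\theta+a)\,d\theta$. This function is continuous and strictly decreasing. By (17) and dominated convergence, the increment of $u$ over the complementary arc tends to $-\sigma(0)$ as $r\to0$, uniformly in $z_0$. For small $r$ it therefore equals $-\sigma(a)$ for some $|a|<\eta$. Continuing over $I$ with $u'=\Sigma(\theta,\theta+a)$ closes the curve.

Put $W(z)=\log|z|-u(\arg z)$, with $W(0)=-\infty$, and let $K=\{W\le0\}$. Suppose a step from $x\in K\setminus f^{-1}(0)$ meets the curve at $z$. By the closed graph properties, every limit at $z$ of gradients of $W$, taken off a suitable null set, is a positive multiple of $-R\tau$. Here $\tau\in\partial h(Re_\beta)$, and $\langle e_\beta,g\rangle>0$ by (18) or (19). Thus $\det(g,Re_\beta)>0$, and (15) and (16) give

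$$\langle-R\tau,s\rangle=\det(s,\tau)<0.$$

By compactness, $W$ decreases strictly in the direction $s$ near $z$. So $t\mapsto W(x+ts)$ is nonpositive at $0$ and strictly decreasing near each of its zeros in $[0,1]$. It is therefore negative on $(0,1]$. This proves (T).

*Convergence.* Property (T) and the regular case show that every zero is stable: sequences starting near it stay near it. A sequence with a zero among its cluster points therefore converges to that zero.

Suppose that a sequence starting near $0$ has no such cluster point. Take a cluster point $z_0$ and its set $K$. Away from the zeros of $f$, the relation (15) has closed graph. The successors of iterates close to $z_0$ therefore enter $K$, and the sequence then stays in $K$. The predecessors of those iterates have a cluster point in $K\setminus f^{-1}(0)$ from which a step leads to $z_0\in\partial K$. This contradicts (T), and the claim is proved.

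**Claim 6.** *For every non-Euclidean norm on $\mathbb R^3$, there are a positive definite homogeneous polynomial $f$ and a nonempty open cone from which all sequences (1) tend to infinity geometrically.*

We first find good points $p_1,p_2,p_3$, with $\partial h(p_i)=\{v_i\}$, such that

$$\det(p_1,p_2,p_3)\det(v_1,v_2,v_3)<0.\tag{20}$$

Suppose there are none. By Lemma 3(b) and linearity in each $v_i$, the product is then nonnegative for all $p_i\ne0$ and $v_i\in\partial h(p_i)$.

Given a plane $P$ through $0$, choose $0\ne p_1\in P$ and $v_1\in\partial h(p_1)$. Then choose $0\ne p_2\in P$ with $\langle p_2,v_1\rangle=0$, and $v_2\in\partial h(p_2)$. Both pairs are linearly independent. With $e=v_1\times v_2$ and $D(p)=\det(p_1,p_2,p)$, we have

$$D(p)\langle e,v\rangle\ge0\qquad\text{for }v\in\partial h(p).$$

For $p$ near $e$ the second factor is positive. So $D\ge0$ near $e$, and hence $D(e)>0$. For $p\in P$, the convex function $t\mapsto h(p+te)$ is therefore nonincreasing for $t<0$ and nondecreasing for $t>0$. Thus the projection onto $P$ along $e$ has norm one. Since $P$ was arbitrary, Lemma 3(a) gives a contradiction.

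Normalize the points in (20) by $h(p_i)=1$, and put $Mx=\sum_i\langle p_i,x\rangle v_i$. Then $\det M<0$ and $\operatorname{tr}M=3$. Hence $M$ has a simple negative eigenvalue $-\nu$, and its other two eigenvalues have positive real part.

Let $y$ be an eigenvector for $-\nu$, and put $a_i=\langle p_i,y\rangle$. From $-\nu y=\sum a_iv_i$ we get

$$(1+\nu)|a_i|\le\sum_{j\ne i}|a_j|.$$

Taking $|a_i|$ maximal shows that none of the three coefficients vanishes. In particular, $y$ is parallel to no $v_i$.

For a large even integer $n$, put

$$T_ix=x-\langle p_i,x\rangle v_i/n,\qquad T=T_3T_2T_1=I-M/n+O(n^{-2}).$$

Then $T$ has an eigenvalue $\Lambda>1$, with an eigenvector $y_1$ close to $y$, and two eigenvalues of modulus less than one. Put $y_2=T_1y_1$ and $y_3=T_2y_2$, so that $T_3y_3=\Lambda y_1$. Each $T_i$ moves $y_i$ by a nonzero multiple of $v_i$, which is not parallel to $y_i$. Thus the three lines $\mathbb Ry_i$ are distinct. Fix such an $n\ge16$.

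There is a form $Q$ of degree $n/2$ with the same 2-jet as $\langle p_i,x\rangle^{n/2}$ at each $y_i$. To see this, restrict to an affine plane that misses $0$ and meets the three lines. Prescribed 2-jets at three points can be interpolated in degree eight: for each point, use a quadratic times the cubes of two affine functions vanishing at the other points. Then homogenize.

Let $w_i(x)$ be the squared Euclidean distance from $x$ to $\mathbb Ry_i$, and put

$$f=Q^2+|x|^{n-12}(w_1w_2w_3)^2.$$

This form is positive definite and has the same 2-jet as $\langle p_i,x\rangle^n$ at $y_i$. Near $y_i$ we thus have

$$g=\frac{n}{\langle p_i,x\rangle}\big(p_i+O(|x-y_i|^2)\big).$$

Since $p_i$ is good, (15) gives $x+s=T_ix+O(|x-y_i|^2)$ for every choice of step. Three steps therefore take $y_1+u$ to $\Lambda y_1+Tu+O(|u|^2)$.

Let $U$ be the $T$-invariant plane complementary to $y_1$, with a norm $|\cdot|_U$ in which $T$ is a strict contraction. If $u\in U$ is small, the point just obtained equals $\Lambda'(y_1+u')$, where $u'\in U$, $|u'|_U\le|u|_U$ and $\Lambda'\ge(1+\Lambda)/2$. The iteration commutes with positive scalar multiplication. For small $\rho>0$, the required cone is therefore

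$$\{t(y_1+u):t>0,\ u\in U,\ |u|_U<\rho\}.$$

**Claim 7.** *Statement (ii) implies (iii), and the last assertion of the theorem holds.*

If $X$ is not reflexive, James's theorem gives a functional that does not attain its norm. For $m=1$, the corresponding linear equation has no least-norm step outside its solution set. In a reflexive space, a least-norm step exists whenever the linearized equation is solvable.

Let $X$ be reflexive and not Hilbert, with $\dim X\ge3$. The parallelogram law fails in some three-dimensional subspace of $X^*$. A basis of that subspace defines a surjection $A:X\to\mathbb R^3$ with non-Euclidean quotient norm. The map $A$ takes least-norm steps for $f\circ A$ to least-norm steps for $f$. Claim 6 now proves the last assertion, with the inverse image of its cone. This cone has points arbitrarily close to $0$, so (ii) fails for $m=1$.

Next, let $X$ be a plane in which a unit vector $v$ has distinct norming functionals $p_1,p_2$. Use the coordinates $a=(p_1-p_2)/2$ and $b=(p_1+p_2)/2$. Every functional $b+ta$ with $|t|\le1$ norms $v=(0,1)$. For $f=b^2+a^4$ and small $a\ne0$, the Newton steps parallel to $v$ at the points $(a,\pm a^2/\sqrt3)$ therefore have least norm. They interchange these two points, so (ii) fails for $m=1$.

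Finally, let $m\ge2$ and let $X$ be arbitrary. Take any continuous linear surjection $A:X\to\mathbb R^m$, and put

$$P(t)=7t^2-3t^4,\qquad\varphi(t)=(P(t_1)+t_2^2,\ t_2,\dots,t_m).$$

Where $\varphi'$ is invertible, $Ax_k$ follows the ordinary Newton iteration for $\varphi$. Start with small $t_1>0$, with $t_2^2=P(t_1)+(1-t_1)P'(t_1)$, and with the other coordinates zero. Such points lie arbitrarily close to $0$. The first step leads to $(1,0,\dots,0)$, after which the first coordinate alternates between $1$ and $-1$. So either a least-norm step fails to exist or the sequence does not converge. ∎

## APPLICATIONS

**Example 1.** Let $f$ be tame and Lipschitz, with constant $K$, near a zero $\bar x$ in Euclidean space. By Theorem 2, the iteration

$$x_{k+1}=x_k-f(x_k)\,v_k/|v_k|^2,\qquad v_k\in\partial f(x_k),$$

converges to a zero from every nearby starting point, for every choice of Clarke subgradients. From (5),

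$$\min_{k<N}|f(x_k)|\le K\,|x_0-\bar x|\sqrt{(1+\varepsilon)/N}.$$

Up to the factor $\sqrt{1+\varepsilon}$, this is the classical bound for Polyak's method on convex functions. Here neither convexity nor sharpness is assumed. For finitely many such equations with a common zero, we obtain local convergence of the nonlinear Kaczmarz method in any order that visits each equation infinitely often.

Neither hypothesis on $f$ can simply be dropped. For the tame function $\sqrt{|t|}$, each step replaces $t$ by $-t$. For a smooth example, choose a $C^\infty$ function $\beta$ supported in $\{1/2<|t|<2\}$, with $\beta(\pm1)=4$ and $\beta'(\pm1)=\pm2$. Then $\sum_{j\ge1}e^{-j^2}\beta(4^jt)$ is $C^\infty$, vanishes at $0$, and has the Newton cycles $\{\pm4^{-j}\}$.

**Example 2.** Consider the boundary value problem

$$u''+\tau u+u|u|^p=0,\qquad u(0)=u(1)=0,\qquad0<p\le1,$$

a version with a parameter of the problem in [3]. Central differences give a tame map $F:\mathbb R^{n-1}\times\mathbb R\to\mathbb R^{n-1}$ whose derivative is locally Hölder with exponent $p$. At $(0,\tau_j)$, where $\tau_j$ is an eigenvalue of the discrete operator $-d^2/dt^2$, the derivative is not onto. The theorem of [3] does not apply there.

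Use Euclidean norms. Take the step (1) when $J$ is onto and $\mu=(JJ^*)^{-1}F(x)$ passes (4). Otherwise take (3) with $\mu=F(x)$. By Theorem 2, this iteration converges to a solution from a full neighborhood of every solution, including the branch points.

If the derivative at the limit is onto, the condition numbers of $JJ^*$ are eventually bounded, while $\omega(|F(x_k)|)\to\infty$. All steps are then eventually those of (1), and $|F(x_{k+1})|\le C|F(x_k)|^{1+p}$. We claim no rate for the iterates at a singular limit.

By Theorem 2(b), the same conclusions hold without discretization, with order two at regular limits, for

$$F(u,\tau)=\Delta u+\tau u+u^3,\qquad F:(H^2\cap H_0^1)(\Omega)\times\mathbb R\to L^2(\Omega),$$

on a bounded smooth domain of dimension at most three. This map is analytic and Fredholm. The eigenvalue at a branch point may have any multiplicity.

**Example 3.** For the maximum norm, which is used in the computations of [3], the obstruction (20) is explicit in $\mathbb R^3$. Take

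$$p_1=\tfrac1{10}(8,1,1),\qquad p_2=\tfrac1{10}(1,8,-1),\qquad p_3=\tfrac1{10}(1,-1,8),$$

and let $v_i$ be the vector of signs of $p_i$. The dual norm is linear near each $p_i$, so these points are good. We have $\det(p_1,p_2,p_3)>0$ and $\det(v_1,v_2,v_3)=-4$. Claim 6 gives a polynomial whose only zero is the origin and for which (1) diverges from an open cone. In the Euclidean norm, by Theorem 2 and homogeneity, iteration (1) for the same polynomial converges from every starting point.
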